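# A Short Proof That Fine-grained Labels Benefit Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Cui, Fuxman, Chan and Luo (2024) separate coarse-label from fine-label training of a two-layer convolutional ReLU network on hierarchical multi-view data. Coarse labels leave a constant error on hard test samples throughout polynomial time, while fine labels give vanishing error on both easy and hard samples. We give a short, self-contained proof of both statements for the same data, network and algorithm. One deterministic estimate bounds the network's response to a feature by the gradient coefficients accumulated on that feature. Given this estimate, coarse training reduces to a scalar recursion and fine training to a count of samples. The proof needs only one sample per subclass in each batch.

## 1 Introduction

Label granularity is the level of a class hierarchy at which training data are annotated. A photograph may be labeled *bird*, or more finely *sparrow*. Training on the finer labels often helps even when the final task asks only for the coarser ones.

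Hong et al. (2024) explain this effect in a model where each superclass has a common feature and each subclass has a rarer feature of its own. A network trained on coarse labels fits the data through the common features, and fails when a test sample lacks them. Fine labels make it learn both kinds.

### 1.1 Goal of this paper

The original proof fills Appendices C–H of that paper. It follows the signal and noise components of the neurons through two phases of coarse training, then runs separate inductions for fine training. This prompts our question.

> **Theoretical question.** Do both halves of the separation follow from one elementary estimate on the trained network?

We keep the noisy patches, the random initialization, the discrete SGD steps and the bias rule of the original. We use none of its lemmas.

### 1.2 Main results and theoretical contributions

> **Theoretical results.**
>
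> 1. With *coarse* labels, the training loss and the easy-sample error become $o(1)$. The hard-sample error is at least $1/5$ at every polynomially bounded time.
> 2. With *fine* labels, the error on both kinds of samples becomes $o(1)$ in polynomial time, for the subclass as well as the superclass.

These are Theorems 5.1 and 5.2 of Hong et al. (2024), in the full forms given in their Appendices E and G.4. Our contribution is the proof, which rests on two choices.

1. *Separating the neurons from the loss.* We bound the network's outputs in terms of accumulated gradient coefficients, without first computing those coefficients. The same bound then serves both label sets at all times.
2. *Using only the precision needed.* Gradient noise is handled by the triangle inequality, and the coarse dynamics are solved only up to constant factors. No division into phases is required.

## 2 Related Work

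### 2.1 Our setting compared to the literature

The model and the theorems are due to Hong et al. (2024), with an earlier version in Hong et al. (2023). We know of no proof other than theirs. Their data model adds a hierarchy to the multi-view model of Allen-Zhu & Li (2023). Their initialization and hand-tuned bias follow Allen-Zhu & Li (2022).

### 2.2 Our analytic tools compared to the literature

We retain several ideas of Hong et al.:

- A small set of detector neurons is selected at initialization, and the decreasing bias prevents new activations.
- Under coarse labels, subclass features grow more slowly than common ones by a factor of the number of subclasses.
- Hard samples mislead the coarse network through a strong noise patch early on, and through a weak opposing feature later.
- Stopping fine training at a constant output level keeps all softmax probabilities small.

Bookkeeping by accumulated positive and negative coefficients is in the spirit of the signal-noise decomposition of Cao et al. (2022). The recursion $\Delta u=\Theta(e^{-u})$ is used in the same way by Kou, Chen & Gu (2023). Sampling the sphere with a random orthonormal basis, as in our Lemma C.2, is also a known device; see Goldstein et al. (2015).

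### 2.3 Relation to empirical results

The experiments of Hong et al. (2024) and Pirovano et al. (2025) show that the benefit of fine labels depends on the hierarchy and on the amount of data. The theorems below concern only the idealized model.

## 3 Notations and Intuitions

### 3.1 Notations and training schemes

All asymptotics are in the patch dimension $d$, which is taken sufficiently large. We write
$$L=\log d,\qquad \beta=L^{-5},\qquad \epsilon=L^{-3/2},\qquad [z]_+=\max(z,0).$$
The symbol $\Delta$ denotes the change in one SGD step. Implicit constants never depend on time. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. We take union bounds over polynomially many such events without comment.

There are two superclasses $y\in\{+,-\}$, each with $k$ subclasses $(y,c)$. *Coarse training* uses the label $y$, and *fine training* uses the label $(y,c)$. The network has one output, or *head*, for each label.

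### 3.2 Intuition: why a short proof is possible

In the algorithm below, a step $\Delta w$ lowers the neuron's bias by $\beta\|\Delta w\|$. The preactivation $z(x)=\langle w,x\rangle+b$ on a patch $x$ therefore changes by
$$\Delta z(x)=\langle \Delta w,x\rangle-\beta\|\Delta w\|. \tag{1}$$
No update can raise it on a patch of norm below $\beta$. An update nearly parallel to one feature cannot raise it on another feature either. Most neurons that move thus stay with one feature and add up the gradient coefficients of that feature's patches. It is enough to follow these sums.

## 4 Problem Formulation

### 4.1 Data model: hierarchical multi-view

**Definition 4.1 (Features).** The *common features* $v_y$ and the *subclass features* $v_{y,c}$ are $2k+2$ orthonormal vectors in $\mathbb R^d$.

**Definition 4.2 (Patches).** A *$v$-patch* of amplitude $\alpha$ is $\alpha v+\zeta$, and a *noise patch* is $\zeta$. Each patch has its own independent $\zeta\sim\mathcal N(0,\sigma_\zeta^2I_d)$.

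**Definition 4.3 (Easy samples).** An easy sample $X=(x_1,\dots,x_P)$ of subclass $(y,c)$ is drawn as follows. Each position independently receives a $v_y$-patch with probability $s/P$. Each of the $P'$ remaining positions independently receives a $v_{y,c}$-patch with probability $s/P'$. All other positions receive noise patches. Amplitudes lie in $[\sqrt{1-\iota},\sqrt{1+\iota}]$.

**Definition 4.4 (Hard samples).** Start from an easy sample and replace its $v_y$-patches by noise patches. Each of the $P''$ noise patches now present independently becomes, with probability $s^\dagger/P''$, a *feature-noise patch*. This is a $v_{-y}$-patch with amplitude in $[\iota^\dagger_{\rm lower},\iota^\dagger_{\rm upper}]$. Finally, replace one remaining noise patch by an independent $\zeta^*\sim\mathcal N(0,\sigma_*^2I_d)$.

### 4.2 The learner

Head $j$ has $m$ neurons and computes
$$F_j(X)=\sum_{p=1}^P f_j(x_p),\qquad f_j(x)=\sum_{r=1}^m[\langle w_{j,r},x\rangle+b_{j,r}]_+ .$$
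The initial weights are independent $\mathcal N(0,\sigma_0^2I_d)$ vectors. The initial biases equal $-\sigma_0\tau$, where $\tau=c_b\sqrt L$. A neuron *fires* on $x$ if $z(x)>0$.

Each step uses a fresh batch of $N$ easy samples $X_n$ with labels $j_n$, exactly $N/(2k)$ from each subclass. Put $\mathrm{logit}_j=e^{F_j}/\sum_i e^{F_i}$. The batch loss is $\mathcal L=-\sum_n\log\mathrm{logit}_{j_n}(X_n)$. A neuron of head $j$ is updated by
$$\Delta w=\frac{\eta}{NP}\sum_{n=1}^N\big(\mathbf 1\{j_n=j\}-\mathrm{logit}_j(X_n)\big)\sum_{p:\,z(x_{n,p})>0}x_{n,p},\qquad \Delta b=-\beta\|\Delta w\|. \tag{2}$$
After fine training, superclass $y$ is scored by $\widehat F_y=\max_cF_{y,c}$.

### 4.3 Parameter choices

Fix $c_0\in(0,0.1)$. Coarse training uses $m=\Theta(d^{2+2c_0})$ and $c_b^2=4+2c_0$. Fine training uses $m=\Theta(d^{1+2c_0})$ and $c_b^2=2+2c_0$. In both cases we assume:

1. $s\ge L^5$ and $sL^5\le k\le d^{0.4}$.
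2. $\sqrt d\le P\le\mathrm{poly}(d)$ and $2k\le N\le\mathrm{poly}(d)$.
3. $0\le\iota\le L^{-3}$, $\;1\le s^\dagger\le s/2$, and $L^{-4}\le\iota^\dagger_{\rm lower}\le\iota^\dagger_{\rm upper}=o(1)$.
4. $\sigma_\zeta=L^{-10}d^{-1/2}$ and $\sqrt{L/d}\le\sigma_*=o(L^{-11/2})$.
5. $1/\mathrm{poly}(d)\le\sigma_0,\eta\le d^{-3}$.

*Remark.* These ranges contain those of Hong et al. (2024, Appendix B.3), whose $s^*$ and $\sigma_{\zeta^*}$ are our $s$ and $\sigma_*$. For example, their condition $s^\dagger\iota^\dagger_{\rm upper}=O(1/L)$ gives $s^\dagger=O(L^3)$ and $\iota^\dagger_{\rm upper}=o(1)$. They bound $\iota$ and $\sigma_*$ using polylogarithms of unspecified degree, which their proofs take sufficiently large. Items 3 and 4 give explicit degrees that suffice.

Let $Q$ be the standard Gaussian upper tail. Two derived quantities appear throughout:
$$M=mQ(\tau)=\Theta\big(d^{c_0}/\sqrt L\big),\qquad \gamma=\eta s^2M/P .$$
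The estimate for $M$ follows from fact (P1) in Appendix E. For both training schemes,
$$sM\le kML=o(\sqrt d),\qquad 1/\mathrm{poly}(d)\le\gamma\le1. \tag{3}$$

## 5 Theoretical results and proof strategy

### 5.1 Main results

The displayed probabilities are over a fresh test sample of any fixed subclass $(y,c)$, with the trained network held fixed.

**Theorem 5.1 (Coarse-label training).** *Let $T^*=\lceil dN/\gamma\rceil\le\mathrm{poly}(d)$, and fix any horizon $T_{\max}\le\mathrm{poly}(d)$. The following hold w.o.p. over the initialization and the batches.*

1. *For all $t\in[T^*,T_{\max}]$, the batch loss is $O(1/d)$, and*
$$\mathbb P\big[F^{(t)}_y(X_{\rm easy})\le F^{(t)}_{-y}(X_{\rm easy})\big]\le d^{-\omega(1)}.$$
2. *For all $t\in[0,T_{\max}]$,*
$$\mathbb P\big[F^{(t)}_y(X_{\rm hard})\le F^{(t)}_{-y}(X_{\rm hard})\big]\ge 1/5.$$

**Theorem 5.2 (Fine-label training).** *Fix a constant $B\in(0,\log(3/2)]$. Let $T_0$ be the first time at which some head outputs at least $B$ on a sample of the current batch. W.o.p. over the initialization and the batches, $T_0=\Theta(k/\gamma)\le\mathrm{poly}(d)$, and for both easy and hard $X$,*
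$$\mathbb P\Big[F^{(T_0)}_{y,c}(X)\le\max_{j\ne(y,c)}F^{(T_0)}_j(X)\Big]\le d^{-\omega(1)},\qquad \mathbb P\big[\widehat F^{(T_0)}_y(X)\le\widehat F^{(T_0)}_{-y}(X)\big]\le d^{-\omega(1)}.$$

### 5.2 Proof strategy: one response estimate

Let $U_{j,v}$ and $D_{j,v}$ be the suitably scaled totals of the upward and downward gradient coefficients that head $j$ has received on $v$-patches. Theorem B.1 shows that $s$ such patches of amplitude near one contribute between $U_{j,v}-D_{j,v}$ and $U_{j,v}$ to $F_j$, up to small errors.

**Coarse labels.** The total $u=U_{y,v_y}$ satisfies $\Delta u=\Theta(\gamma e^{-u})$, so it grows logarithmically. Each subclass feature collects only $\Theta(u/k)$. On a hard sample, one feature-noise patch gives the wrong head $\Omega(u/(sL^4))$, which is larger. The patch $\zeta^*$ covers the errors left by the initialization with constant probability.

**Fine labels.** Before $T_0$, every softmax probability is at most $3/(4k)$. Head $(y,c)$ collects about $u=\gamma t/(2k)$ on each of its two features, and loses at most about $3u/4$ on the common one. Up to $o(1)$, it leads every other head by $u/4$ on easy samples and by $u$ on hard samples.

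Appendices A–D contain the complete proofs.

## 6 Discussion

*Q: Which parts of the original argument are no longer needed?*

A: We do not compute the distribution of the accumulated gradient noise, split coarse training into phases, or expand its solution by harmonic sums. We need no separate monotonicity statement for responses to other classes' features, and no second neuron-level induction for fine labels. Since noise is never averaged over a batch, the requirement $N\ge kd\,\mathrm{polylog}(d)$ drops to $N\ge2k$.

*Q: Can the terms of an update cancel, leaving mostly noise?*

A: This needs care under fine labels, where the coefficients on a common feature have both signs. The induction in Appendix G.2 of Hong et al. (2024) replaces the norm of such a sum by a sum of absolute values, which does not account for cancellation. We rule out cancellation for detector neurons. The few borderline neurons are covered by an upper bound that holds wherever they fire.

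*Q: Is subsequent fine-tuning covered?*

A: As in the original theorem, the fine-label network is evaluated directly through $\widehat F$. Hong et al. discuss further fine-tuning in a remark, which we do not pursue.

## 7 Conclusion

Both halves of the label-granularity separation follow from one response estimate, itself a consequence of the bias rule. The two training schemes differ only in how their labels distribute gradient coefficients between common and subclass features.

---

# Appendix

Appendices A and B apply to both training schemes. The only outside results used are the standard facts (P1)–(P4), stated in Appendix E.

## A Initialization Geometry

**Definition A.1.** A neuron *sees* a feature $v$ if $\langle w^{(0)},v\rangle>\sigma_0(\tau-L^{-2})$. It *detects* $v$ if $\langle w^{(0)},v\rangle>\sigma_0(\tau+L^{-2})$ and it sees no other feature. It is *irregular* if it sees at least two features, or sees a common feature without detecting it. All other neurons, including all detectors, are *regular*.

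**Proposition A.2.** *W.o.p., every neuron has $\|w^{(0)}\|\le2\sigma_0\sqrt d$, and in every head:*

1. *each feature is seen by $(1\pm O(\epsilon))M$ neurons and detected by $(1\pm O(\epsilon))M$ neurons;*
2. *at most $O(\epsilon M)$ neurons are irregular.*

*Proof.* The norm bound is (P2). Put $q=Q(\tau)$. By (P1), $q\le1/d$ and $|(\log Q)'|=O(\sqrt L)$ on $[\tau-1,\tau+1]$. Hence $Q(\tau\pm L^{-2})=(1\pm O(\epsilon))q$.

A neuron's coordinates along the features are independent, and $k^2q\le\epsilon$. So it sees a given feature with probability $(1\pm O(\epsilon))q$, and the same estimate holds for detecting it. It is irregular with probability $O(\epsilon q+k^2q^2)=O(\epsilon q)$. By (P3), each count is within $\epsilon M$ of its mean, except with probability $2e^{-\Omega(\epsilon^2M)}$. ∎

**Definition A.3.** A patch $\zeta$ or $\alpha v+\zeta$, with $L^{-4}\le\alpha\le1+L^{-3}$, is *typical* if
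$$\|\zeta\|\le L^{-9},\qquad |\langle\zeta,v'\rangle|\le d^{-1/2},\qquad |\langle\zeta,w^{(0)}\rangle|\le\sigma_0L^{-8}$$
for every feature $v'$ and every neuron. A $v$-patch is *full* if $\alpha\ge1-L^{-3}$. In particular, all feature patches of easy samples are full.

A sample is *typical* if all its patches other than $\zeta^*$ are typical, and it has:

- $(1\pm\epsilon)s$ subclass-feature patches;
- $(1\pm\epsilon)s$ common-feature patches, if it is easy;
- at most $s$ feature-noise patches, if it is hard.

**Lemma A.4.** *Fix an initialization as in Proposition A.2. A fresh sample is typical w.o.p. For every typical patch $x$, at time $0$:*

1. *a neuron fires on $x$ only if $x$ is a $v$-patch for some $v$ that it sees;*
2. *a detector of $v$ fires on $x$ if $x$ is a full $v$-patch;*
3. *every neuron has $sM|z^{(0)}(x)|\le d\sigma_0$.*

*Proof.* The noise bounds follow from (P1) and (P2), since both inner-product thresholds are at least $L^2/2$ standard deviations. The patch counts follow from (P3), since $\epsilon^2s\ge L^2$ and $s^\dagger\le s/2$.

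Note that $\tau L^{-3}=o(L^{-2})$. On a noise patch, or a patch of an unseen feature,
$$z^{(0)}(x)/\sigma_0\le(1+L^{-3})(\tau-L^{-2})+L^{-8}-\tau<0 .$$
For a detector on a full patch of its feature,
$$z^{(0)}(x)/\sigma_0\ge(1-L^{-3})(\tau+L^{-2})-L^{-8}-\tau>0 .$$
Finally, $|z^{(0)}(x)|=O(\sigma_0\sqrt d)$ by Cauchy–Schwarz, and $sM=o(\sqrt d)$ by (3). ∎

From now on we fix a polynomial horizon $T_{\max}$. We assume that the conclusions of Proposition A.2 hold and that all samples in batches $0,\dots,T_{\max}$ are typical. This event holds w.o.p.

## B Poly-time Properties

A feature *belongs to* head $j$ if it occurs in easy samples with label $j$. For head $j$, the *coefficient* of a feature patch of amplitude $\alpha$ in the training sample $X_n$ is
$$\frac{\eta\alpha}{NP}\big(\mathbf 1\{j_n=j\}-\mathrm{logit}_j(X_n)\big),$$
evaluated at the step that uses $X_n$. It is positive if $j_n=j$ and negative otherwise.

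Let $U_{j,v}(t)$ be $sM$ times the sum of the positive coefficients of all $v$-patches in batches $0,\dots,t-1$. Define $D_{j,v}(t)$ likewise from the absolute values of the negative coefficients. Thus $U_{j,v}=0$ unless $v$ belongs to $j$. Our error term is
$$R_j=d\sigma_0+d^{-1/2}\sum_v(U_{j,v}+D_{j,v}).$$

**Theorem B.1 (Response estimate).** *Let $t\le T_{\max}$. Suppose that at every step before $t$,*
$$\Delta D_{j,v}\le\tfrac45\Delta U_{j,v}\quad\text{whenever $v$ belongs to $j$.} \tag{4}$$
*Then neurons that see no feature have not moved, and $f_j^{(t)}$ vanishes on typical noise patches. For every typical $v$-patch $x$ of amplitude $\alpha$,*
$$s f_j^{(t)}(x)\le(1+O(\epsilon))\,\alpha\,U_{j,v}+O(R_j). \tag{5}$$
*If $v$ belongs to $j$, then also*
$$s f_j^{(t)}(x)\ge(1-O(\epsilon))(\alpha-2\beta)(U_{j,v}-D_{j,v})-O(R_j). \tag{6}$$

*Proof.* All patches in this proof are typical, and all neurons are in head $j$.

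**Step 1: noise patches.** Since $\|\zeta\|\le\beta$, equation (1) and Cauchy–Schwarz give
$$\Delta z(\zeta)\le0,\qquad \Delta z(\alpha v+\zeta)\le\alpha\langle\Delta w,v\rangle. \tag{7}$$
By Lemma A.4, no neuron ever fires on a noise patch. So (2) reads
$$\Delta w=\sum_i\mu_i\,(v_i+\zeta_i/\alpha_i), \tag{8}$$
where $i$ runs over the batch's feature patches $\alpha_iv_i+\zeta_i$ on which the neuron fires, and $\mu_i$ are their coefficients. For a neuron that sees no feature, this sum is empty at time $0$, and hence at every step.

**Step 2: regular neurons.** Take a regular neuron that sees $v$. We prove two statements by induction on time.

- (i) It fires only on $v$-patches.
- (ii) If it detects $v$ and $v$ belongs to $j$, it fires on every full $v$-patch.

Lemma A.4 is the base case. Assume both statements at the current step, and put $\mu=\sum_i\mu_i$ in (8). We claim that
$$\sum_i|\mu_i|\le9|\mu| .$$
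By (i), every $v_i$ equals $v$. The $\mu_i$ therefore share one sign, unless $v$ is a common feature belonging to $j$. In that case regularity makes the neuron a detector, so by (ii) the sum includes every $v$-patch of the batch. The claim then reads $\Delta U_{j,v}+\Delta D_{j,v}\le9(\Delta U_{j,v}-\Delta D_{j,v})$, which is (4).

It follows that $\|\Delta w-\mu v\|\le18L^{-9}|\mu|=o(\beta)|\mu|$. For any patch $x=\alpha v'+\zeta$, equation (1) now gives
$$\Delta z(x)=\alpha\mu\,\mathbf 1\{v'=v\}-(1\pm o(1))\beta|\mu| .$$
This is nonpositive when $v'\ne v$, so (i) persists. In the situation of (ii), $sM\mu=\Delta U_{j,v}-\Delta D_{j,v}\ge0$. Every $v$-patch has $\alpha\ge L^{-4}>2\beta$, and so satisfies
$$sM\,\Delta z(x)\ge(\alpha-2\beta)(\Delta U_{j,v}-\Delta D_{j,v})\ge0. \tag{9}$$
Thus (ii) persists too.

**Step 3: summation.** Sum (9) over time, and bound $z^{(0)}(x)$ by Lemma A.4(3). Adding the outputs of the $(1\pm O(\epsilon))M$ detectors of $v$ proves (6), since all other outputs are nonnegative.

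For any neuron, regular or not, (8) implies
$$sM\langle\Delta w,v\rangle\le\Delta U_{j,v}+2d^{-1/2}\sum_{v'}(\Delta U_{j,v'}+\Delta D_{j,v'}).$$
With (7) and Lemma A.4(3), this yields $sM[z^{(t)}(x)]_+\le\alpha U_{j,v}+O(R_j)$ on a $v$-patch $x$. By Steps 1 and 2, a neuron that fires on $x$ either sees $v$ or is irregular. There are at most $(1+O(\epsilon))M$ such neurons, which proves (5). ∎

**Corollary B.2 (Response to $\zeta^*$).** *Put $\nu=\sigma_0\sigma_*\sqrt d$. Under the hypothesis of Theorem B.1, w.o.p. over a fresh $\zeta^*$, every head satisfies*
$$f_j^{(0)}(\zeta^*)-\sqrt d\,\nu\le f_j^{(t)}(\zeta^*)\le f_j^{(0)}(\zeta^*)\le mL\nu=o(1).$$

*Proof.* We have $\beta/\sigma_*=\omega(\sqrt L)$. By (P1), w.o.p. every neuron satisfies
$$\langle w^{(t)}-w^{(0)},\zeta^*\rangle\le\beta\|w^{(t)}-w^{(0)}\|,\qquad \langle w^{(0)},\zeta^*\rangle\le L\nu .$$
The bias rule and the triangle inequality give $\beta\|w^{(t)}-w^{(0)}\|\le b^{(0)}-b^{(t)}$. Each neuron's output on $\zeta^*$ therefore lies between $0$ and its initial output, which is at most $L\nu$. Only $O(kM)$ neurons per head have moved, and $kML=o(\sqrt d)$. Finally, $m\le d^{2.2}$ and $\nu\le d^{-2.5}$. ∎

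## C Coarse-grained SGD

Under coarse labels, $D_{y,v}=0$ whenever $v$ belongs to $y$. Hence (4) always holds. Write $u_y=U_{y,v_y}$ and $u_{y,c}=U_{y,v_{y,c}}$. The two heads have opposite coefficients on every patch, so both error terms equal
$$R=d\sigma_0+d^{-1/2}\sum_y\Big(u_y+\sum_cu_{y,c}\Big). \tag{10}$$

### C.1 Main result

*Proof of Theorem 5.1.* We use Lemmas C.1 and C.2 below.

**Loss and easy samples.** By Lemma C.1, every typical easy sample has margin
$$F_y-F_{-y}=\log(1+\gamma t)\pm O(1).$$
For $t\ge T^*$ this is at least $\log(dN)-O(1)$. The sample is then classified correctly, and its loss $\log(1+e^{F_{-y}-F_y})$ is $O(1/(dN))$. All training samples are typical, and a test sample is typical w.o.p. This proves part 1.

**Hard samples.** Fix $t\le T_{\max}$ and put $\ell=\log(1+\gamma t)$. Lemma C.1 and (10) give
$$u_\pm=\Theta(\ell),\qquad u_{y,c}=\Theta(\ell/k),\qquad R=d\sigma_0+O(\ell/\sqrt d).$$
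Consider two events for a hard sample $X$ of subclass $(y,c)$:

- It has at least one feature-noise patch. This has probability at least $1-1/e-o(1)$, since $s^\dagger\ge1$.
- Its patch $\zeta^*$ satisfies $f^{(0)}_{-y}(\zeta^*)-f^{(0)}_y(\zeta^*)\ge d\nu$. This has probability at least $1/3$, by Lemma C.2.

The events are independent. So with probability at least $(1-1/e)/3-o(1)>1/5$, both occur, $X$ is typical, and the bounds of Corollary B.2 hold.

For such an $X$, apply (5) to head $y$ on all $O(s)$ feature patches, recalling that $U_{y,v_{-y}}=0$. Apply (6) to head $-y$ on one feature-noise patch. This gives
$$F_y(X)\le f_y^{(0)}(\zeta^*)+O(\ell/k)+O(R),$$
$$F_{-y}(X)\ge f_{-y}^{(0)}(\zeta^*)-\sqrt d\,\nu+\Omega\Big(\frac{\ell}{sL^4}\Big)-O(R).$$
Subtracting, and using $k\le\sqrt d$,
$$F_{-y}(X)-F_y(X)\ge\Big[(d-\sqrt d)\nu-O(d\sigma_0)\Big]+\ell\Big[\Omega\Big(\frac1{sL^4}\Big)-O\Big(\frac1k\Big)\Big].$$
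The first bracket is positive because $\nu\ge\sigma_0\sqrt L$. The second is positive because $k\ge sL^5$. Since $\ell\ge0$, the sample is misclassified. ∎

### C.2 Lemmas

**Lemma C.1 (Scalar dynamics).** *For all $t\le T_{\max}$ and all $(y,c)$,*
$$e^{u_y}=1+\Theta(\gamma t),\qquad u_{y,c}=\Theta(u_y/k). \tag{11}$$
*Moreover, every typical easy sample of superclass $y$ has $F_y-F_{-y}=u_y\pm O(1)$.*

*Proof.* We show by induction that, for all $(y,c)$,
$$u_y\le1/\epsilon,\qquad u_{y,c}\le1. \tag{12}$$
Both (11) and (12) hold at time $0$, where all totals vanish.

At any time when (12) holds, (10) gives $R=o(1)$. Summing (5) and (6) over a typical easy sample yields
$$F_y=(1\pm O(\epsilon))(u_y+u_{y,c})\pm o(1)=u_y\pm O(1),\qquad F_{-y}=o(1).$$
This is the margin claim. As $u_y\ge0$, it implies $1-\mathrm{logit}_y=\Theta(e^{-u_y})$. The feature $v_y$ occurs in $N/2$ samples of the batch and $v_{y,c}$ occurs in $N/(2k)$, with $\Theta(s)$ full patches in each. Therefore
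$$\Delta u_y=\Theta(\gamma e^{-u_y}),\qquad \Delta u_{y,c}=\Theta(\Delta u_y/k).$$
Since $\gamma\le1$, we have $\Delta u_y=O(1)$, and so $\Delta(e^{u_y})=e^{u_y}(e^{\Delta u_y}-1)=\Theta(\gamma)$.

If (12) holds at all times before $t$, summing these increments gives (11) at time $t$. As $t\le\mathrm{poly}(d)$, it follows that $u_y=O(L)=o(1/\epsilon)$ and $u_{y,c}=O(L/k)=o(1)$. Thus (12) holds at time $t$. ∎

**Lemma C.2 (Initial response to $\zeta^*$).** *W.o.p. over the initial weights $W$, for both values of $y$,*
$$\mathbb P\big[f^{(0)}_{-y}(\zeta^*)-f^{(0)}_y(\zeta^*)\ge d\nu\;\big|\;W\big]\ge1/3 .$$

*Proof.* Let $I(x)$ be the indicator of $f^{(0)}_{-y}(x)-f^{(0)}_y(x)\ge d\nu$. For a fixed $x$ with $\|x\|\ge\sigma_*\sqrt d/2$, this difference equals $\sigma_0\|x\|\sum_{r\le m}Y_r$, where
$$Y_r=[g_r-a]_+-[g_r'-a]_+,\qquad a=\tau/\|x\|\in[0,5],$$
and the $g_r,g'_r$ are independent standard Gaussians. Uniformly in $a$, the $Y_r$ have mean zero, variance $\Omega(1)$ and third absolute moment $O(1)$. Since $d=o(\sqrt m)$, (P4) gives $\mathbb P[\sum_rY_r\ge2d]=1/2-o(1)$. With (P2), we obtain $\mathbb E\,I(\zeta^*)\ge1/2-o(1)$, where the expectation is over both $W$ and $\zeta^*$.

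To pass to a fixed $W$, draw a uniformly random orthonormal basis $e_1,\dots,e_d$ and copies $\rho_1,\dots,\rho_d$ of $\|\zeta^*\|$. The basis, the copies and $W$ are mutually independent. Set
$$\bar I=\frac1d\sum_{i=1}^d I(\rho_ie_i).$$
Each $\rho_ie_i$ has the law of $\zeta^*$, so $\mathbb E[\bar I\mid W]$ is the probability in the statement.

Given the basis, the coordinates of the weights in that basis are independent $\mathcal N(0,\sigma_0^2)$ variables. Hence the $d$ indicators are i.i.d. with mean $\mathbb E\,I(\zeta^*)$, and (P3) gives $\mathbb P[\bar I<2/5]\le e^{-\Omega(d)}$. By Markov's inequality, w.o.p. $\mathbb P[\bar I<2/5\mid W]\le1/6$. For such $W$, we have $\mathbb E[\bar I\mid W]\ge\frac25\cdot\frac56=\frac13$. ∎

## D Fine-grained Learning

*Proof of Theorem 5.2.* Take $T_{\max}=\lceil2k/\gamma\rceil$. Put $t=\min(T_0,T_{\max})$ and $u=\gamma t/(2k)\le2$.

**Training.** At each step before $t$, all outputs on the batch lie in $[0,B)$. Every softmax probability is therefore at most $e^B/(2k)\le3/(4k)$.

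Fix a head $j=(y,c)$. Its positive coefficients come from its own $N/(2k)$ samples, on which $1-\mathrm{logit}_j=1-o(1)$. Thus
$$\Delta U_{j,v}=(1\pm o(1))\frac{\gamma}{2k}\qquad\text{for }v\in\{v_y,v_{y,c}\}.$$
Among the other samples, none contains $v_{y,c}$ and at most $N/2$ contain $v_y$. Together they have $O(Ns)$ feature patches. Hence
$$\Delta D_{j,v_{y,c}}=0,\qquad \Delta D_{j,v_y}\le\Big(\frac34+o(1)\Big)\frac{\gamma}{2k},\qquad \sum_v\Delta D_{j,v}=O(\gamma/k).$$
So (4) holds, and $R_j=d\sigma_0+O(u/\sqrt d)=o(1)$ at time $t$.

**Easy samples.** Sum (5) and (6) over a typical easy sample $X$ of subclass $(y,c)$. Both of its features belong to head $(y,c)$, and at most one belongs to any other head. Therefore
$$\tfrac54u-o(1)\le F^{(t)}_{y,c}(X)\le2u+o(1),\qquad \max_{j\ne(y,c)}F_j^{(t)}(X)\le u+o(1). \tag{13}$$

If $T_0>T_{\max}$, then $u\ge1$, and (13) gives an output above $B$ on batch $T_{\max}$. This contradicts the definition of $T_0$, so $t=T_0$. Applying (13) to batch $T_0$ gives $B\le2u+o(1)$. Thus $B/3\le u\le2$, which shows that $T_0=\Theta(k/\gamma)$. By (13), the correct head leads on every typical easy sample by at least $u/4-o(1)>0$.

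**Hard samples.** Let $X$ be a typical hard sample of subclass $(y,c)$ for which the bounds of Corollary B.2 hold. Its patches contribute as follows.

- The $v_{y,c}$-patches give head $(y,c)$ at least $u-o(1)$, by (6). They give every other head $o(1)$, by (5).
- The at most $s$ feature-noise patches give any head $j$ at most $O(\iota^\dagger_{\rm upper}u+R_j)=o(1)$, by (5).
- The patch $\zeta^*$ gives every head $o(1)$, and the noise patches give $0$.

The correct head therefore leads by at least $u-o(1)>0$.

Thus w.o.p. over an easy or hard test sample, head $(y,c)$ has the strictly largest output. This also implies $\widehat F_y>\widehat F_{-y}$. ∎

## E Probability Lemmas

**(P1) Gaussian tails** (Gordon, 1941). If $\varphi$ is the standard Gaussian density and $x>0$, then
$$\frac{x}{1+x^2}\varphi(x)\le Q(x)\le\frac{\varphi(x)}x .$$

**(P2) Gaussian norms** (Boucheron et al., 2013). If $g\sim\mathcal N(0,I_d)$, then $\sqrt d/2\le\|g\|\le2\sqrt d$ with probability $1-e^{-\Omega(d)}$.

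**(P3) Bernstein's inequality** (Boucheron et al., 2013). If $Z$ is binomial and $a>0$, then
$$\mathbb P\big[|Z-\mathbb EZ|\ge a\big]\le2\exp\Big(-\frac{a^2}{2\mathbb EZ+a}\Big).$$

**(P4) Berry–Esseen theorem** (Feller, 1971, Section XVI.5). Let $Y_1,\dots,Y_m$ be i.i.d. with mean zero and variance $V>0$. For an absolute constant $C$ and all real $x$,
$$\Big|\mathbb P\Big[\sum_{r=1}^mY_r\ge x\sqrt{mV}\Big]-Q(x)\Big|\le\frac{C\,\mathbb E|Y_1|^3}{V^{3/2}\sqrt m}.$$
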